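\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,tikz,pifont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\newenvironment{claimproof}
  {\begin{proof}\renewcommand{\qedsymbol}{$\vartriangleleft$}}
  {\end{proof}}
\newcommand{\alg}{\mathit{ALG}}
\newcommand{\yes}[1]{\ding{51} (Th.~\ref{#1})}
\newcommand{\no}[1]{\ding{55} (Th.~\ref{#1})}

\title{A Short Proof of Instability in Online Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online coalition formation, agents appear one at a time, and each is placed in a coalition at once and for good.
Bullinger and Romen showed that, under adversarial arrivals, no randomized algorithm guarantees an individually stable or core-stable partition with any fixed positive probability.
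This holds for symmetric additively separable hedonic games with any one positive and any one negative utility value.
Their proof uses three constructions and determines all stable partitions of each.
We prove the same result with one construction and one local argument about a triangle of friends.
The construction is the same for all utility values, and its games always have a nonempty strict core.
We also give brief proofs of their remaining theorems, which concern contractual stability and Pareto optimality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing agents into groups that they have no reason to abandon is a basic task in multi-agent systems.
Hedonic games model this task by letting agents rank the coalitions they might belong to \citep{DG80}.
In an additively separable hedonic game, agents assign values to one another and evaluate a coalition by adding up these values.
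When the values are symmetric, a Nash-stable partition always exists \citep{BJ02}.

\citet{BR25} asked whether stability survives when agents arrive in an adversarial order and cannot be reassigned.
Their answer is the dichotomy in Table~\ref{tab:overview}.
Its central part, which accounts for most of the entries and for the longest proofs, is the following impossibility.
Consider symmetric games in which friends are worth $x>0$ and enemies are worth $-y<0$.
Then no randomized online algorithm guarantees Nash stability, individual stability, core stability, or strict core stability with a fixed positive probability.
This holds for all constants $x$ and $y$, and also for the standard classes with $(x,y)=(n,1)$ and $(x,y)=(1,n)$, where $n$ is the number of agents.
It persists when the strict core is promised to be nonempty.

\begin{table}[t]
\caption{The dichotomy of \citet{BR25}, with pointers to the proofs given here; see Section~\ref{sec:prelims} for the terminology.
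For \ding{51}, some deterministic online algorithm always succeeds (on symmetric games in the case of CNS).
For \ding{55}, every randomized online algorithm has guarantee $0$, already on symmetric games.}
\label{tab:overview}
\centering
\medskip
\begin{tabular}{llllll}
\toprule
 & strict & FENG & FEG & AFG & AEG\\
Values & $\mathbb Q\setminus\{0\}$ & $\{-1,0,1\}$ & $\{-1,1\}$ & $\{-1,n\}$ & $\{-n,1\}$\\
\midrule
NS, IS, CR, SCR & \no{thm:main} & \no{thm:main} & \no{thm:main} & \no{thm:main} & \no{thm:main}\\
CNS & \no{thm:star} & \no{thm:star} & \yes{thm:cns} & \no{thm:star} & \yes{thm:cns}\\
CIS, PO & \yes{thm:po} & \no{thm:star} & \yes{thm:po} & \yes{thm:po} & \yes{thm:po}\\
\bottomrule
\end{tabular}
\end{table}

Our contribution is a short proof of this impossibility (Theorem~\ref{thm:main}).
The original argument first lists the stable partitions of the hard instances and then bounds the probability of hitting the list.
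For individual stability, the list depends on $x/y$, because mutual enemies may put up with each other to be with a common friend.
Group stability is handled by two further constructions.

We observe that coalitions in which early arrivals put up with each other need not be analyzed at all.
An algorithm that forms one is betting that these agents will later get a friend, and this bet almost always fails.
If no such coalition is formed, the only question is whether two particular members of a triangle of friends are together.
When they are apart, some agent can move so that everyone in the resulting coalition strictly gains.
Such a move violates individual stability and core stability at once, whatever $x$ and $y$ are.

For completeness, we also prove the other entries of Table~\ref{tab:overview}.
No result of \citet{BR25} is used in any proof.

\section{Related Work}\label{sec:related}

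Hedonic games go back to \citet{DG80}, and stability in the additively separable case was studied by \citet{BJ02}.
The classes based on friends and enemies come from \citet{DBHS06} and \citet{BBT22}.
The online model is due to \citet{FMM21}, whose objective is social welfare.
Welfare and cost objectives were pursued further for random arrivals and dissolvable coalitions \citep{BR23}, fractional hedonic games \citep{BRS25}, and delayed assignments \citep{Coh26}.

The closest work is that of \citet{BR25}, which contains the only earlier proof of the dichotomy that we know.
Theorem numbers and comparisons refer to its arXiv version.
Our Theorem~\ref{thm:main} comprises their Theorem~4.8 (individual stability), Theorem~4.9 (group stability for constant values and for aversion to enemies), and Theorem~4.10 (group stability for appreciation of friends).
We take the outline of the adversary from the first of these proofs: $k^2$ mutual enemies arrive, the next agent befriends $k$ of them, and a later agent completes a triangle.
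The distinction according to whether the algorithm groups any of the mutual enemies is also theirs.

Two ingredients are new.
Claim~\ref{cl:triangle} replaces all three characterizations of stable partitions.
In addition, a private partner for each of the $k$ befriended agents makes the strict core nonempty for all $x$ and $y$, so that separate constructions for group stability become unnecessary.
As a minor simplification, we use $k$ disjoint rows in place of all subsets of size~$k$.

The proof of Theorem~\ref{thm:star} uses stars, which also appear in their Proposition~4.1 and Theorem~4.10.
Here, one star replaces the two concatenations of independent gadgets behind their Theorems~4.3 and~4.7.
Theorems~\ref{thm:cns} and~\ref{thm:po} are their Theorems~4.2 and~4.4, with their algorithms.
For the former, we read off their invariants from the final partition, without induction.
For the latter, we only condense their serial dictatorship argument.

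\section{Preliminaries}\label{sec:prelims}

We write $[k]=\{1,\dots,k\}$ and largely keep the notation of \citet{BR25}.

\subsection{Additively Separable Hedonic Games}

An \emph{additively separable hedonic game} (ASHG) has a set $N$ of $n$ agents and a value $u_i(j)\in\mathbb Q$ for all distinct $i,j\in N$.
A \emph{coalition} $C\subseteq N$ gives its member $i$ the utility $u_i(C)=\sum_{j\in C\setminus\{i\}}u_i(j)$.
For a partition $\pi$ of $N$, the coalition containing $i$ is $\pi(i)$, and $i$ is \emph{alone} if $\pi(i)=\{i\}$.
We call $j$ a \emph{friend} of $i$ if $u_i(j)>0$ and an \emph{enemy} of $i$ if $u_i(j)<0$.

The game is \emph{symmetric} if $u_i(j)=u_j(i)$ throughout, \emph{strict} if no value is $0$, and a \emph{$U$-ASHG} if all values lie in $U$.
The sets $U=\{-1,n\}$, $\{-n,1\}$, $\{-1,1\}$, and $\{-1,0,1\}$ define \emph{appreciation-of-friends games} (AFGs), \emph{aversion-to-enemies games} (AEGs), \emph{friends-and-enemies games} (FEGs), and \emph{friends-enemies-and-neutrals games} (FENGs), in this order.

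\subsection{Solution Concepts}

Fix a partition $\pi$.
A \emph{deviation} is a move of an agent $i$ to some $C\in\pi\cup\{\emptyset\}$ with $i\notin C$ and $u_i(C\cup\{i\})>u_i(\pi(i))$.
It is \emph{individual} if $u_j(i)\ge0$ for all $j\in C$, and \emph{contractual} if $u_j(i)\le0$ for all $j\in\pi(i)\setminus\{i\}$.
A nonempty coalition $D$ \emph{blocks} $\pi$ if $u_i(D)>u_i(\pi(i))$ for all $i\in D$.
It \emph{weakly blocks} $\pi$ if all these inequalities hold weakly and at least one holds strictly.
The partition $\pi$ is
\begin{itemize}
\item \emph{Nash-stable} (NS) if it has no deviation,
\item \emph{individually stable} (IS) if it has no individual deviation,
\item \emph{contractually Nash-stable} (CNS) if it has no contractual deviation,
\item \emph{contractually individually stable} (CIS) if no deviation is both individual and contractual,
\item in the \emph{core} (CR) if nothing blocks it, and in the \emph{strict core} (SCR) if nothing weakly blocks it,
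\item \emph{Pareto-optimal} (PO) if no partition makes some agent better off and no agent worse off.
\end{itemize}
A deviation that is both individual and contractual harms nobody, so PO implies CIS, as does CNS.

We use one auxiliary notion.
Call $\pi$ \emph{weakly stable} if it has no blocking coalition of the form $C\cup\{i\}$ with $C\in\pi\cup\{\emptyset\}$ and $i\notin C$.
If such a coalition blocks, then the move of $i$ to $C$ is an individual deviation.
Hence each of NS, IS, CR, and SCR implies weak stability.

\subsection{Online Coalition Formation}

An \emph{instance} is a game together with an arrival order of its agents.
At each arrival, an \emph{online algorithm} sees the values among the agents present and either adds the newcomer to an existing coalition or opens a new one.
Earlier agents are never moved, and coalitions are never merged.
Our negative results hold even if the algorithm is told $n$ and the set of possible values in advance.

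For a solution concept $\alpha$, the \emph{guarantee} $W_\alpha(\alg)$ of an algorithm $\alg$ on a class of games is the infimum, over all instances from the class, of the probability that its final partition satisfies~$\alpha$.
A randomized algorithm is a distribution over deterministic ones.
Thus, if every deterministic algorithm succeeds on at most a fraction $p$ of a finite family of instances, then every randomized algorithm succeeds with probability at most $p$ on some member of the family.
We refer to this easy direction of the principle of \citet{Yao77} as \emph{averaging}.

\section{Results}

We begin with the contractual notions and Pareto optimality.
The main theorem follows in Section~\ref{sec:main}, which can be read independently.
Entries of Table~\ref{tab:overview} that are not named in a theorem follow from the implications above, and from the facts that FEGs are FENGs and that FEGs, AFGs, and AEGs are strict.

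\subsection{Contractual Stability and Pareto Optimality}

Both negative results for these concepts have the same cause: the algorithm must assemble the friends of the last agent before meeting that agent.

\begin{theorem}\label{thm:star}
Every randomized online algorithm $\alg$ has $W_{\mathrm{CNS}}(\alg)=0$ on symmetric AFGs and $W_{\mathrm{CIS}}(\alg)=0$ on symmetric FENGs.
\end{theorem}

\begin{proof}
Let $n\ge2$.
The agents in $A=\{a_1,\dots,a_{n-1}\}$ arrive in this order, followed by $b$.
There is one game for each $B\subseteq A$ with $a_1\in B$.
In it, the agents in $B$ are friends of $b$, and those in $A\setminus B$ are enemies of $b$.
All values within $A$ are $-1$ for AFGs and $0$ for FENGs.

Let $\pi$ be CNS in the AFG or CIS in the FENG.
An agent of $A\setminus B$ inside $\pi(b)$ would have negative utility and, being nobody's friend, could leave to be alone.
An agent of $B$ outside $\pi(b)$ would have utility at most $0$ and would get positive utility by joining $\pi(b)$, namely at least $n-(n-2)$ in the AFG and $1$ in the FENG.
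This deviation is contractual in both games and individual in the FENG.
Therefore, $\pi(b)=B\cup\{b\}$.

So a deterministic algorithm succeeds only if $B$ is the coalition of $a_1$ just before $b$ arrives.
This is the case in only one of the $2^{n-2}$ games.
Averaging and letting $n\to\infty$ proves the theorem.
\end{proof}

Next, we verify the two algorithms of \citet{BR25}.

\begin{theorem}\label{thm:cns}
One deterministic online algorithm finds a CNS partition in every symmetric $\{-y,x\}$-ASHG with $y\ge x>0$, and hence in every symmetric FEG and AEG.
\end{theorem}

\begin{proof}
A newcomer joins a friend who is alone if possible, and otherwise the coalition of any friend, with ties broken by arrival time.
A newcomer with no friend present opens a new coalition.

In the final partition, every agent who is not alone is with a friend, and so has no contractual deviation.
Now let $i$ be alone.
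Every friend of $i$ arrived after $i$, had the option of joining a friend who was alone, and therefore became the \emph{second} member of some coalition.
Hence a coalition containing a friend of $i$ contains exactly one, and its first member is an enemy of $i$.
Joining it gives $i$ at most $x-y\le0$, so $i$ has no deviation.
\end{proof}

\begin{theorem}\label{thm:po}
One deterministic online algorithm finds a PO partition, and hence a CIS partition, in every strict ASHG.
\end{theorem}

\begin{proof}
A newcomer joins the oldest coalition whose founder regards them as a friend, and founds a new coalition if there is none.
Let $C_1,\dots,C_m$ be the final coalitions in order of creation.
Then $C_j$ consists of its founder and all of the founder's friends in $C_j\cup\dots\cup C_m$.
By strictness, it is the founder's unique best coalition within this set.
A partition that makes nobody worse off must therefore contain $C_1$, then $C_2$, and so on, and thus equals the output.
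\end{proof}

\subsection{Individual Stability and Group Stability}\label{sec:main}

We now turn to the main theorem.
The adversary hides one cell of a $k\times k$ array of agents and reveals first its row and then its column.
To succeed, the algorithm must guess one of the two coordinates before it is revealed.

\begin{theorem}\label{thm:main}
Consider symmetric $\{-y,x\}$-ASHGs for any fixed $x,y>0$, symmetric AFGs, or symmetric AEGs.
On each of these classes, even when restricted to games with a nonempty strict core, every randomized online algorithm $\alg$ has
\[
W_{\mathrm{NS}}(\alg)=W_{\mathrm{IS}}(\alg)=W_{\mathrm{CR}}(\alg)=W_{\mathrm{SCR}}(\alg)=0.
\]
\end{theorem}

\begin{proof}
Fix $k\ge2$ and $n=k^2+k+1$.
The argument works for arbitrary $x,y>0$; for AFGs and AEGs, take $(x,y)=(n,1)$ and $(x,y)=(1,n)$, respectively.

The agents in $A=\{a_{ij}\colon i,j\in[k]\}$ arrive first, in a fixed order, then $b$, and then $c_1,\dots,c_k$.
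For $r,s\in[k]$, the pairs of friends in the symmetric game $G_{rs}$ are
\[
\{b,a_{rj}\}\ \text{ and }\ \{a_{rj},c_j\}\quad\text{for all }j\in[k],
\qquad\text{as well as}\qquad\{b,c_s\}.
\]
These pairs have value $x$, and all other pairs have value $-y$; see Figure~\ref{fig:game}.
Write $c=c_s$ and $d=a_{rs}$.
Then $b$, $c$, and $d$ are mutual friends, and $c$ and $d$ have no further friends.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
\node[v] (b) at (2.25,1.3) {$b$};
\foreach \j/\p in {1/0,2/1.5,3/3}{
  \node[v] (a\j) at (\p,0) {$a_{r\j}$};
  \node[v] (c\j) at (\p,-1.3) {$c_{\j}$};
  \draw (b)--(a\j)--(c\j);
}
\node[v] (d) at (4.5,0) {$d$};
\node[v] (c) at (4.5,1.3) {$c$};
\draw[very thick] (b)--(d)--(c)--(b);
\end{tikzpicture}
\caption{Friendships in $G_{rs}$ for $k=s=4$.
The agents of $A$ outside row $r$ have no friends and are not shown.}
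\label{fig:game}
\end{figure}

An agent who is with enemies only has negative utility and blocks as a singleton.
Hence,
\begin{equation}\label{eq:alone}
\text{in a weakly stable partition, every agent is alone or with a friend.}\tag{$*$}
\end{equation}
We need only one more property of weakly stable partitions.

\begin{claim}\label{cl:triangle}
If $\pi$ is weakly stable in $G_{rs}$ and no two agents of $A$ share a coalition, then $b\in\pi(d)$.
\end{claim}

\begin{claimproof}
Suppose that $b\notin\pi(d)$.
The coalition $\pi(d)$ contains no other agent of $A$, and so by \eqref{eq:alone} no $c_j$ with $j\ne s$.
Thus $\pi(d)\subseteq\{c,d\}$.
In particular, each of $b$, $c$, and $d$ is either with a single friend at most, or in a coalition containing both $b$ and $c$.
We distinguish two cases.

If $\pi(c)$ is $\{b,c\}$ or $\{c,d\}$, then each of the three agents is with at most one friend and has utility at most $x$.
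Adding the missing one to $\pi(c)$ gives all three utility $2x$.

Otherwise, $d$ is alone, and $c$ has utility less than $x$, being either without a friend or with $b$ and an enemy.
Adding $c$ to $\{d\}$ gives both utility $x$.
Both cases contradict weak stability.
\end{claimproof}

Now fix a deterministic algorithm, and say that it \emph{wins} a game if its output is weakly stable.
It partitions $A$ in the same way in all $k^2$ games, since they agree on $A$.
\begin{itemize}
\item Suppose that it puts some $a_{ij}$ together with another agent of $A$.
By \eqref{eq:alone}, it can win only if $a_{ij}$ has a friend, that is, if $r=i$.
\item Suppose that it keeps all agents of $A$ apart.
Then it puts $b$ with at most one of them, and this choice does not depend on $s$.
By Claim~\ref{cl:triangle}, it wins for at most one $s$ for each $r$.
\end{itemize}
Either way, it wins at most $k$ of the $k^2$ games.
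By averaging, $\alg$ wins some $G_{rs}$ with probability at most $1/k$.
As $k$ is arbitrary and each of the four concepts implies weak stability, it only remains to check that the games belong to the restricted class.

\begin{claim}\label{cl:core}
Every game $G_{rs}$ has a nonempty strict core.
\end{claim}

\begin{claimproof}
Let $\pi^*$ consist of $\{b,c,d\}$, the pairs $\{a_{rj},c_j\}$ for $j\ne s$, and singletons.
Let $R=\{b\}\cup\{a_{rj}\colon j\ne s\}$.
Every agent outside $R$ is with all their friends and no enemy, which is their unique best coalition.
A weakly blocking coalition $D$ does not belong to $\pi^*$, so $D\subseteq R$.
An agent $a_{rj}\in D$ then retains utility at least $x$ only if $D=\{a_{rj},b\}$.
Hence $D$ is such a pair or $\{b\}$.
In both cases, $b$ gets less than their current utility $2x$, a contradiction.
\end{claimproof}

This proves the theorem.
\end{proof}

\section{Conclusion}

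We have derived the impossibility theorems of \citet{BR25} for individual and group stability from one family of friendship graphs.
The proof never compares $x$ with $y$ and does not characterize the stable partitions.
It also shows how little stability is needed for the impossibility: the only moves it uses are those in which one agent goes alone or joins one or two friends, to the strict benefit of everyone in the new coalition.

We have not optimized the rate at which the success probability tends to zero, which is not part of the original theorem statements.
Our bound in Theorem~\ref{thm:main} is $O(n^{-1/2})$, as in the original proof for individual stability.
The dedicated constructions of Bullinger and Romen for the core give faster decay, namely $O(n^{-1})$ for fixed values and AEGs, and $O(n^{-2})$ for AFGs.
Determining the best success probability for a given number of agents would be a natural next step.

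\end{document}
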